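# Minimax Regret Rates for Conformal Forecasts in Contextual Order Fulfillment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer that routes orders with a calibrated delivery-time forecast needs to know how much calibration data its decisions require. Ye, Hijazi, and Van Hentenryck (2026) bound the regret of contextual sample-average approximation (C-SAA) by three terms. They give no rate for the candidate-generation gap, or for the forecast error of their best-performing method, the cross Venn–Abers predictor (CVAP). This paper gives both rates. With $n$ calibration observations, $K$ outcome classes, and overlap constant $\Lambda$, calibration adds regret of order $(\Lambda K\log K/n)^{1/3}$ to the mismatch of the underlying scores. No smoothness or model correctness is assumed. The rate is optimal, including the logarithm, among bounds that hold uniformly over delivery costs. The total Venn–Abers interval width is of order $(K\log K/n)^{2/3}$ in the worst case, and it controls the excess log loss of CVAP. For independent binary data, this improves the known distribution-free rate from $n^{-1/2}$ to $n^{-2/3}$. The bound for conformal predictive systems is also extended to data-dependent bins and arbitrary residual distributions.

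## 1. Introduction

An online retailer commits each order to a warehouse and a carrier while the delivery date is still uncertain. It compares the options through a forecast calibrated on past shipments. Errors in that calibration pass into the decision, most of all at options that were seldom used.

Ye, Hijazi, and Van Hentenryck (2026), abbreviated YHV, analyze this effect for C-SAA. Their Propositions 1–3 take the form
$$
\text{regret}\le 2\bar u\,\delta+2e_{N_2}+\Gamma^J_{\mathcal C}. \tag{1}
$$
Here $\bar u$ bounds the order quantity, $\delta$ bounds the error in expected delivery cost, $e_{N_2}$ is the error in evaluating candidates, and $\Gamma^J_{\mathcal C}$ is the regret of the best candidate.

Three features keep (1) from giving a sample size. First, $\Gamma^J_{\mathcal C}$ is not bounded. Second, for CVAP, $\delta$ is expressed through the unknown excess score of the final forecast, or through an assumption that the Venn–Abers intervals contain the true probabilities. Third, the bound for conformal predictive systems (CPS) needs fixed bins and Lipschitz residual distribution functions.

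This paper addresses all three for the same algorithms. The main contributions are an explicit regret rate for Venn–Abers forecasts (Proposition 3), a sharp bound on their width and log loss (Proposition 4), and matching lower bounds (Proposition 5). Propositions 1 and 2 treat the candidate gap and CPS with standard concentration tools.

## 2. Related Work

### 2.1 Venn–Abers and Isotonic Calibration

Vovk et al. (2015) introduce CVAP and the inductive Venn–Abers predictor (IVAP). Kotłowski et al. (2017) bound the excess leave-one-out loss of a family of algorithms that includes IVAP at rate $\sqrt{\log n/n}$. The result closest to Proposition 4 is Theorem 4 of the preprint arXiv:2612.43267. It gives a mean width and an oracle inequality of order $n^{-1/2}$ for binary IVAP. These results need only exchangeability. Proposition 4 uses independence to reach $n^{-2/3}$, and it covers merged, normalized multiclass forecasts.

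Cube-root risk bounds for a single isotonic regression are classical (Zhang, 2002). What is new in Proposition 3 is the guarantee for multiclass CVAP at the worst option of an order, with sharp dependence on $K$ and $\Lambda$. Van der Laan and Alaa (2025) and Rossellini et al. (2026) bound calibration error, which does not control regret by an example in YHV. Allen et al. (2025) bound a different width, the maximum over all outcome thresholds, by $14n^{-1/6}$ in expectation.

### 2.2 Contextual Optimization

Kleywegt et al. (2002) develop replicated sample-average approximation, and Proposition 1 adapts their large-deviation argument. The step from cost error to regret is the plug-in comparison used by Hu et al. (2022) and YHV.

## 3. Problem Setting

### 3.1 Fulfillment Problem

An arriving order has a finite set $\mathcal A$ of fulfillment options, with features $x_a$, and at most $\bar Z$ feasible decisions. Decision $z$ assigns $u_a(z)\ge0$ units to option $a$, with $\sum_a u_a(z)\le\bar u$. As in YHV, the true and forecast objectives are
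$$
J(z)=J_0(z)+\sum_a u_a(z)\mu_a,\qquad \widehat J(z)=J_0(z)+\sum_a u_a(z)\widehat\mu_a .
$$
The term $J_0$ collects lost sales, consolidation savings, and expected recourse. The numbers $\mu_a$ and $\widehat\mu_a$ are the true and forecast expected delivery costs per unit. The regret is $\operatorname{Reg}(z)=J(z)-\min J$.

### 3.2 Calibration Data

Let $P$ be the law of the features and outcome of a past shipment, with feature marginal $P_X$. The outcome at option $a$ follows the conditional law of $P$ given $x_a$. For an outcome $Y\in\{1,\dots,K\}$ with $K\ge2$, write $\theta_k(x)=P(Y=k\mid x)$, and let $c_{ak}$ be the cost of class $k$ at option $a$.

**(A1) Sampling.** Each calibration sample is iid from $P$ and independent of the fitted model that it calibrates.

**(A2) Overlap.** Almost surely, for every measurable set $D$,
$$
\mathbb E\Big[\sum_{a\in\mathcal A}\mathbf 1\{x_a\in D\}\ \Big|\ \text{training and calibration data}\Big]\le\Lambda P_X(D).
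$$

Condition (A2) holds if the order is a fresh draw from the historical population and the historical policy chose each eligible option with probability at least $1/\Lambda$. Inventories and costs may depend on the data in any way. Throughout, $c$ and $C$ denote positive universal constants.

## 4. Delivery-Time Forecasting Methods

### 4.1 Conformal Predictive Systems

Let $h$ be a fitted regression model for a response $U$. Sort the $n$ calibration observations by $h(x_j)$, breaking ties by index. Option $a$ uses a nonempty interval $I_a$ of ranks. Its forecast is uniform on the values $h(x_a)+U_j-h(x_j)$ for $j\in I_a$. Split CPS takes all ranks, and Mondrian CPS takes one bin.

### 4.2 Venn–Abers Forecasts

Given scores with binary labels and a new score $s$, append $(s,0)$ or $(s,1)$ and fit an isotonic regression. The two fitted values at $s$ form the Venn–Abers pair $\underline p(s)\le\overline p(s)$.

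CVAP uses $F$ folds. Fold $f$ has score functions $\sigma_k^f$ and $n_f$ calibration observations, and produces a pair $(\underline p_k^f,\overline p_k^f)$ for the label $\mathbf 1\{Y=k\}$. With GM denoting the geometric mean over folds, the forecast is
$$
\widetilde p_k=\frac{\operatorname{GM}(\overline p_k^f)}{\operatorname{GM}(1-\underline p_k^f)+\operatorname{GM}(\overline p_k^f)},\qquad p_k=\frac{\widetilde p_k}{\sum_{k'}\widetilde p_{k'}}.
$$
IVAP is the case $F=1$. Define $n$ by $1/n=\sum_f1/n_f$. The folds may be dependent, so expanding training windows are allowed.

A regression model can also be calibrated in this way (Nouretdinov et al., 2018). Using the score $h$ and one calibration sample, form the pair for each label $\mathbf 1\{Y>k\}$. A *threshold forecast* is any distribution whose tail probabilities lie within these pairs. The midpoints give one, since isotonic regression is monotone in the labels.

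## 5. Contextual Fulfillment Optimization

### 5.1 C-SAA Policy

C-SAA solves $L$ sample-average problems with $N_1$ scenarios each. Given the order and the forecast, the scenarios in each problem are iid. The scenario cost of each feasible $z$ has mean $\widehat J(z)$ and range at most $\Delta_{\rm obj}$. The implemented decision $\widehat z$ is an optimal solution of one of these problems. Any rule may be used to retain and select solutions. Define
$$
e_{\rm SAA}(\alpha)=\Delta_{\rm obj}\sqrt{\frac{2\log(L\bar Z/\alpha)}{N_1}}.
$$

### 5.2 Theoretical Properties

Fix $\alpha_c,\alpha_s\in(0,1)$. The first result replaces the last two terms of (1) by an explicit one.

**Proposition 1 (Regret bound without a candidate gap).** *For any forecast, with probability at least $1-\alpha_s$,*
$$
\operatorname{Reg}(\widehat z)\le2\bar u\max_a|\widehat\mu_a-\mu_a|+e_{\rm SAA}(\alpha_s).
$$
*The inequality also holds in expectation, with $e_{\rm SAA}(1)$ as the last term.*

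For CPS, let $H_x$ be the conditional distribution function of $U-h(x)$ given $x$. Let $V_a$ be the total variation of the delivery cost as a function of $U$.

**Proposition 2 (CPS with data-dependent bins).** *Assume (A1), and let the intervals $I_a$ depend in any way on the order and the calibration data. With probability at least $1-\alpha_c-\alpha_s$,*
$$
\operatorname{Reg}(\widehat z)\le2\bar u\max_aV_a\Bigg[C\sqrt{\frac1{|I_a|}\log\frac{en}{\alpha_c|I_a|}}+\Big\|\frac1{|I_a|}\sum_{j\in I_a}H_{x_j}-H_{x_a}\Big\|_\infty\Bigg]+e_{\rm SAA}(\alpha_s).
$$

This covers the bin-merging rule that YHV implement but leave outside their theory, and it allows atoms in the residual distribution. For comparison, suppose that $U=h(x)+d(x)+E$, where $E$ is independent of $x$ and has an $M$-Lipschitz distribution function. The second term in brackets is then at most $M|I_a|^{-1}\sum_{j\in I_a}|d(x_j)-d(x_a)|$. The corresponding term in YHV is $M(\max_{j\in I_a}|d(x_j)|+|d(x_a)|)$. A maximum becomes an average, and a common bias cancels.

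For Venn–Abers forecasts, let $g_k^f$ be the population isotonic regression of $\mathbf 1\{Y=k\}$ on $\sigma_k^f(X)$. It is the nondecreasing function with the least mean squared error under $P$. The *score mismatch* is
$$
\xi(x)=\sum_k\max_f\big|g_k^f(\sigma_k^f(x))-\theta_k(x)\big|.
$$
It depends only on $P$ and the scores. It vanishes when each class probability is a nondecreasing function of its score in every fold.

For the threshold forecast, suppose that $|c_{a,k+1}-c_{ak}|\le\nu_k$ for fixed numbers $\nu_k$ with sum $V>0$. Let $g_k$ be the population isotonic regression of $\mathbf 1\{Y>k\}$ on $h(X)$, and put
$$
\xi^{\rm thr}(x)=\frac1V\sum_{k<K}\nu_k\big|g_k(h(x))-P(Y>k\mid x)\big|.
$$

**Proposition 3 (Regret rate for Venn–Abers forecasts).** *Assume (A1) and (A2). Each of the following bounds holds with probability at least $1-\alpha_c-\alpha_s$ over the data, the order, and the scenarios.*

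*(a) For IVAP or CVAP, if the class costs at each option have range at most $\Delta$,*
$$
\operatorname{Reg}(\widehat z)\le2\bar u\Delta\Bigg[\max_a\xi(x_a)+27\Big(\frac{\Lambda K\log(K+1)}{\alpha_cn}\Big)^{1/3}\Bigg]+e_{\rm SAA}(\alpha_s).
$$

*(b) For a threshold forecast,*
$$
\operatorname{Reg}(\widehat z)\le2\bar uV\Bigg[\max_a\xi^{\rm thr}(x_a)+17\Big(\frac{\Lambda}{\alpha_cn}\Big)^{1/3}\Bigg]+e_{\rm SAA}(\alpha_s).
$$

*Both bounds also hold in expectation with $\alpha_c=\alpha_s=1$.*

Thus order $\Lambda K\log K/\epsilon^3$ observations keep the calibration share of the expected regret below $\epsilon\bar u\Delta$. The number of options enters this share only through $\Lambda$. Part (b) has no separate dependence on $K$. Some mismatch term is unavoidable, because calibration cannot distinguish orders with equal scores.

The next result bounds the excess log loss $r^{\log}(x)=\operatorname{KL}(\theta(x)\|p(x))$, which Proposition 3 of YHV takes as an input. With $\operatorname{kl}$ denoting the Bernoulli divergence, define the total width and the approximation loss by
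$$
W(x)=\frac1F\sum_{f,k}(\overline p_k^f-\underline p_k^f),\qquad
\mathcal E=\frac1F\sum_{f,k}\mathbb E\inf_{g}\int\operatorname{kl}\big(\theta_k,\,g\circ\sigma_k^f\big)\,dP_X .
$$
The infimum is over nondecreasing $g:\mathbb R\to[0,1]$.

**Proposition 4 (Width and excess log loss).** *Assume (A1) and $n\ge K\log K$. For $X\sim P_X$ independent of the data,*
$$
\mathbb EW(X)\le C\Big(\frac{K\log K}{n}\Big)^{2/3},\qquad \mathbb E\,r^{\log}(X)\le\mathcal E+\mathbb EW(X).
$$
*If (A2) also holds and the class costs have range at most $\Delta$, then*
$$
\mathbb E\operatorname{Reg}(\widehat z)\le\bar u\Delta\sqrt{2\Lambda\big(\mathcal E+\mathbb EW(X)\big)}+e_{\rm SAA}(1).
$$

The width bound holds for every $P$ and every choice of scores. The regret bound does not assume that the intervals contain the true probabilities.

**Proposition 5 (Lower bounds).** *Let $\Lambda\ge1$ and $n\ge\Lambda K\log K$. In (a) and (b), the worst case is over instances with fixed scores, $n$ calibration observations, (A1), (A2), and $\xi=\mathcal E=0$.*

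*(a) For every forecasting method, some one-option instance has*
$$
\mathbb E\|p(x_a)-\theta(x_a)\|_1\ge c\,(\Lambda K\log K/n)^{1/3}.
$$
*For costs of range at most $\Delta$ chosen after the forecast, the minimizer of $\widehat J$ then has expected regret at least $c\,\bar u\Delta(\Lambda K\log K/n)^{1/3}$.*

*(b) Suppose the costs are fixed in advance and consist of a shipping cost plus a linear late penalty of range $\Delta$. Every decision rule has worst-case expected regret at least $c\,\bar u\Delta(\Lambda K/n)^{1/3}$.*

*(c) Let $A\ge C$, $L\le A$, and $N_1\ge\log A$. Some instance with $A+2$ decisions and an exact forecast has $\Gamma^J_{\mathcal C}\ge c\,\Delta_{\rm obj}\sqrt{\log A/N_1}$ with probability at least $1/2$.*

Part (a) matches Proposition 3(a) in expectation for a bounded number of folds. Part (b) with $K=2$ matches Proposition 3(b). Part (c) shows that no evaluation sample, however large, improves the order of $e_{\rm SAA}(1)$ in that range.

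Part (a) also shows that Proposition 4 is sharp. Take IVAP, $\Lambda=1$, and $\epsilon=(K\log K/n)^{1/3}$. On the hard instance, Pinsker's inequality gives
$$
c\epsilon^2\le\tfrac12\mathbb E\|p-\theta\|_1^2\le\mathbb E\,r^{\log}\le\mathbb EW\le C\epsilon^2 .
$$

The same instance violates the containment assumption of YHV. Their Lemma 2 gives $\|p-\theta\|_1\le2W$ whenever the intervals contain $\theta$. If containment fails with probability $\pi$, the Cauchy–Schwarz inequality gives $c\epsilon\le C\epsilon^2+C\epsilon\sqrt\pi$. Hence $\pi$ stays bounded away from zero as $n$ grows.

## 6. Conclusions

The regret of C-SAA with Venn–Abers forecasts is at most the score mismatch plus two explicit sampling terms, and each sampling term has the best possible worst-case order. Interval width controls regret through its square root.

The results have limits. As in YHV, they concern one decision epoch of the two-stage model. They assume iid calibration data, and the Venn–Abers regret bounds concern a random order under overlap. The constants and the dependence on the number of folds are not optimized. For costs fixed in advance, a factor $(\log K)^{1/3}$ separates Propositions 3(a) and 5(b).

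## Appendix A. Proofs and Supporting Results

### A.1 Proof of Proposition 1

Let $z^\circ$ minimize $\widehat J$, and let $\widehat J_\ell$ be the objective of problem $\ell$. Put
$$
D_{\ell,z}=(\widehat J-\widehat J_\ell)(z)-(\widehat J-\widehat J_\ell)(z^\circ).
$$
If $\widehat z$ solves problem $\ell$, then $\widehat J(\widehat z)-\widehat J(z^\circ)\le D_{\ell,\widehat z}$. Since $|J-\widehat J|\le\bar u\max_a|\widehat\mu_a-\mu_a|$,
$$
\operatorname{Reg}(\widehat z)\le2\bar u\max_a|\widehat\mu_a-\mu_a|+\max_{\ell,z}D_{\ell,z}.
$$
By Hoeffding's lemma, each $D_{\ell,z}$ is conditionally centered and sub-Gaussian with variance proxy $\Delta_{\rm obj}^2/N_1$. The maximum of at most $L\bar Z$ such variables exceeds $e_{\rm SAA}(\alpha_s)$ with probability at most $\alpha_s$, and its mean is at most $e_{\rm SAA}(1)$. ∎

### A.2 Proof of Proposition 2

Condition on $h$ and the calibration features. The residuals are then independent with distribution functions $H_{x_j}$. For a rank interval $I$, let $\widehat H_I$ be their empirical distribution function and $\bar H_I$ its mean. Bretagnolle's inequality (Mösching and Dümbgen, 2020, Theorem 4.6) gives
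$$
\mathbb P\big(\sqrt{|I|}\,\|\widehat H_I-\bar H_I\|_\infty\ge\eta\big)\le16e^{-2\eta^2}.
$$
Apply it to each of the at most $n/2^i$ dyadic intervals of length $2^i\le n$, with $2\eta_i^2=\log(32n^2/(4^i\alpha_c))$. The total failure probability is at most $\sum_i\alpha_c2^i/(2n)\le\alpha_c$.

Every interval is a disjoint union of dyadic intervals, with at most two of each length. Outside the failure event, all $I$ therefore satisfy
$$
|I|\,\|\widehat H_I-\bar H_I\|_\infty\le2\sum_{2^i\le|I|}2^{i/2}\eta_i\le C\sqrt{|I|\log\frac{en}{\alpha_c|I|}}.
$$
Integration by parts gives $|\widehat\mu_a-\mu_a|\le V_a\|\widehat H_{I_a}-H_{x_a}\|_\infty$. The triangle inequality and Proposition 1 complete the proof. ∎

### A.3 Auxiliary Localization Lemma

Let $(S,B)$ be a score and a binary label. A *ray* is a downward-closed subset of $\mathbb R$. Three standard properties of the isotonic regression $g$ of $B$ on $S$ are used (Brunk, 1965; Robertson et al., 1988).

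- **(I1)** For every $\lambda$, the ray $\{g\le\lambda\}$ minimizes $\mathbb E[(B-\lambda)\mathbf 1\{S\in T\}]$ over rays $T$. This holds for any law, including an empirical one.
- **(I2)** The fit takes values in $[0,1]$, and $\mathbb Eg(S)=\mathbb EB$.
- **(I3)** On a sample, the fit also minimizes log loss among nondecreasing functions.

For binary $B$ there is also the identity
$$
(B-\lambda)^2=\lambda(1-\lambda)+(1-2\lambda)(B-\lambda). \tag{A.1}
$$

The lemma allows a tolerance proportional to $g+1/K$, so that the tolerances of $K$ classes have a bounded sum.

**Lemma 1 (Relative localization).** *Form the Venn–Abers pair from $n$ iid copies of $(S,B)$, and let $g$ be the population isotonic regression. For $K\ge1$ and $0<\epsilon\le1/2$, there is a random function $e\ge0$ such that*
$$
|p-g(s)|\le2\epsilon\big(g(s)+1/K\big)+e(s)\quad\text{for all $s$ and all }p\in[\underline p(s),\overline p(s)],
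$$
*and $\mathbb E\int e\,dP_S\le54\log(K+1)/(n\epsilon^2)$.*

*Proof.* Fix $\lambda\in(0,1)$ and $\delta>0$, and put $\tau=1+\lambda/\delta$. Define
$$
E^+_\lambda=\{s:g(s)\le\lambda-\delta,\ \overline p(s)>\lambda\},\qquad E^-_\lambda=\{s:g(s)>\lambda+\delta,\ \underline p(s)\le\lambda\}.
$$
The first two steps show that
$$
\mathbb EP_S(E^\pm_\lambda)\le\frac{18\tau}{n\delta}. \tag{A.2}
$$

*Step 1: reduction to a supremum.* Let $P$ and $P_n$ denote population and empirical averages, and let $\Phi(T)=\sum_j(B_j-\lambda)\mathbf 1\{S_j\in T\}$. Appending one observation adds to $\Phi$ a function with oscillation at most one. By (I1), the ray on which the augmented fit is at most $\lambda$ minimizes $\Phi$ to within one.

Let $s\in E^+_\lambda$, and let $T$ be this ray for the appended observation $(s,1)$. Then $s\in I:=\{g\le\lambda-\delta\}\setminus T$. Put $\psi_I=(\lambda-B)\mathbf 1\{S\in I\}$. Near-minimality of $T$, property (I1) at level $\lambda-\delta$, and (A.1) give, in turn,
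$$
nP_n\psi_I\le1,\qquad P\psi_I\ge\delta P_S(I),\qquad P\psi_I^2\le\lambda P_S(I)+P\psi_I\le\tau P\psi_I. \tag{A.3}
$$
Set $\beta=1/(2\tau)$ and
$$
R=\sup_In\big[(P-P_n)\psi_I-\beta P\psi_I^2\big],
$$
where $I$ ranges over the nested sets $\{g\le\lambda-\delta\}\setminus T$ as $T$ ranges over all rays. By (A.3),
$$
\tfrac12n\delta P_S(I)\le nP\psi_I-\beta nP\psi_I^2\le1+R.
$$
Every point of $E_\lambda^+$ lies in one of these nested intervals satisfying this inequality. Hence $P_S(E^+_\lambda)\le2(1+R)/(n\delta)$.

*Step 2: the mean of the supremum.* This step uses the offset symmetrization of Liang et al. (2015). Put $\varphi_I=\psi_I-\beta\psi_I^2/2$, so that $\varphi_I^2\le2\psi_I^2$. Then
$$
R=\sup_In\big[(P-P_n)\varphi_I-\tfrac\beta2(P+P_n)\psi_I^2\big].
$$
Replace $P$ by an independent sample using Jensen's inequality, and insert independent random signs $\varsigma_j$. This gives
$$
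\mathbb ER\le2\,\mathbb E\sup_I\sum_j\big[\varsigma_j\varphi_I(S_j,B_j)-\tfrac\beta4\varphi_I(S_j,B_j)^2\big].
$$
Because the sets are nested, given the data these sums are partial sums $M_i=\sum_{j\le i}(\varsigma_ja_j-\beta a_j^2/4)$ for one fixed sequence $(a_j)$. The process $\exp(\beta M_i/2)$ is a supermartingale starting at one. Thus $\mathbb P(\max_iM_i>y)\le e^{-\beta y/2}$, and $\mathbb ER\le4/\beta=8\tau$. This proves (A.2) for $E^+_\lambda$.

For $s\in E^-_\lambda$, append $(s,0)$ and take $I=T\setminus\{g\le\lambda+\delta\}$ and $\psi_I=(B-\lambda)\mathbf 1\{S\in I\}$. Then $s\in I$ and (A.3) holds again, so the same argument applies.

*Step 3: integration over levels.* Take $\delta=\epsilon(\lambda+1/K)$ and define
$$
e(s)=\int_0^1\mathbf 1\{s\in E^+_\lambda\cup E^-_\lambda\}\,d\lambda .
$$
Since $\lambda+\delta\le\frac32(\lambda+1/K)$, (A.2) gives
$$
\mathbb E\int e\,dP_S\le\int_0^1\frac{54\,d\lambda}{n\epsilon^2(\lambda+1/K)}=\frac{54\log(K+1)}{n\epsilon^2}.
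$$
A level $\lambda$ strictly between $p$ and $g(s)$ is either counted in $e(s)$ or satisfies $|\lambda-g(s)|\le\epsilon(\lambda+1/K)$. As $\epsilon\le1/2$, the latter implies $|\lambda-g(s)|\le2\epsilon(g(s)+1/K)$. All these levels lie on one side of $g(s)$, so integrating over them proves the pointwise bound. ∎

### A.4 Proof of Proposition 3

(a) Let $\epsilon^3=54\Lambda K\log(K+1)/(\alpha_cn)$. Since $|\widehat\mu_a-\mu_a|\le\Delta$, the claim follows directly from Proposition 1 if $\epsilon>1/2$. Suppose that $\epsilon\le1/2$.

Put $l=\min_f\underline p_k^f$ and $u=\max_f\overline p_k^f$. Then $\operatorname{GM}(\overline p_k^f)\in[l,u]$ and $\operatorname{GM}(1-\underline p_k^f)\in[1-u,1-l]$, so $\widetilde p_k\in[l,u]$.

Apply Lemma 1 to each class and fold, conditionally on that fold's scores. Let $e_k(x)$ be the sum over folds of the resulting remainders, and let $e=\sum_ke_k$. With $\xi_k$ denoting the $k$th summand of $\xi$,
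$$
|\widetilde p_k-\theta_k|\le\xi_k+2\epsilon(\theta_k+\xi_k+1/K)+e_k .
$$
Hence $\|\widetilde p-\theta\|_1\le(1+2\epsilon)\xi+4\epsilon+e$. Normalization satisfies $\|p-\widetilde p\|_1=|1-\sum_k\widetilde p_k|\le\|\widetilde p-\theta\|_1$. Treating $\xi\le1$ and $\xi>1$ separately gives
$$
\tfrac12\|p-\theta\|_1\le\min\{1,\|\widetilde p-\theta\|_1\}\le\xi+6\epsilon+e .
$$
It follows that
$$
\max_a|\widehat\mu_a-\mu_a|\le\Delta\Big[\max_a\xi(x_a)+6\epsilon+\sum_ae(x_a)\Big].
$$
By (A2) and Lemma 1,
$$
\mathbb E\sum_ae(x_a)\le\frac{54\Lambda K\log(K+1)}{n\epsilon^2}=\alpha_c\epsilon .
$$
By Markov's inequality, the sum is at most $\epsilon$ with probability at least $1-\alpha_c$. Since $7\cdot54^{1/3}<27$, Proposition 1 gives the claim. Setting $\alpha_c=1$ and taking expectations gives the expected bound.

(b) Summation by parts bounds $|\widehat\mu_a-\mu_a|$ by the $\nu_k$-weighted sum of the absolute errors in tail probabilities. Apply Lemma 1 to each threshold, with the lemma's parameter $K$ set to $1$. This gives
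$$
|\widehat\mu_a-\mu_a|\le V\big[\xi^{\rm thr}(x_a)+4\epsilon+e(x_a)\big],\qquad \mathbb E\int e\,dP_X\le\frac{54\log2}{n\epsilon^2},
$$
where $e$ is the weighted average of the remainders. Conclude as in (a), with $\epsilon^3=54\Lambda\log2/(\alpha_cn)$ and $5(54\log2)^{1/3}<17$. ∎

### A.5 Auxiliary Near-Tie Lemma

A Venn–Abers interval contains a level only when a cumulative sum has near-minimizers on both sides of the new score. The next lemma shows that distant near-minimizers are rare, whatever the drift. It is in the spirit of the isolation lemma of Mulmuley et al. (1987).

**Lemma 2 (Near ties).** *Let $\zeta_1,\dots,\zeta_m$ be independent with $|\zeta_j|\le1$, and let $\Phi(t)=\sum_{j\le t}\zeta_j$. Fix a nonempty $\mathcal T\subseteq\{0,\dots,m\}$. Let $t_-$ and $t_+$ be the first and last $t\in\mathcal T$ with $\Phi(t)\le\min_{\mathcal T}\Phi+1$. Write $v(t,t')=\sum_{t<j\le t'}\operatorname{Var}\zeta_j$. Then, for all $y>0$,*
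$$
\mathbb P\big(v(t_-,t_+)>y\big)\le C/\sqrt y .
$$

*Proof.* Fix $\ell\ge1$. Divide the indices into consecutive full blocks with variance in $[\ell,2\ell]$, followed by a remainder with variance below $\ell$.

Consider a full block $Q=(i,i']$ such that $\mathcal T$ meets both $[0,i]$ and $[i',m]$. Let $l_Q$ and $r_Q$ be the first minimizers of $\Phi$ on these two parts of $\mathcal T$. Let $G_Q$ be the event $v(l_Q,r_Q)\le8\ell$.

Both minimizers are determined by the variables outside $Q$. Given those variables, $\Phi(r_Q)-\Phi(l_Q)$ equals $\sum_{j\in Q}\zeta_j$ plus a constant. The Berry–Esseen theorem therefore gives
$$
\mathbb P\big(G_Q,\ |\Phi(r_Q)-\Phi(l_Q)|\le1\big)\le C\,\mathbb P(G_Q)/\sqrt\ell. \tag{A.4}
$$

The first minimizer of $\Phi$ on all of $\mathcal T$ lies in $[l_Q,r_Q]$. Thus all blocks for which $G_Q$ occurs lie within variance $8\ell$ of a single point. There are at most 16 of them, so $\sum_Q\mathbb P(G_Q)\le16$.

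If $4\ell<v(t_-,t_+)\le8\ell$, then $(t_-,t_+]$ contains a full block $Q$. Since $\Phi(l_Q)\le\Phi(t_-)$ and $\Phi(r_Q)\le\Phi(t_+)$, both $l_Q$ and $r_Q$ minimize $\Phi$ to within one. They therefore lie in $[t_-,t_+]$, and the event in (A.4) occurs. Hence
$$
\mathbb P\big(4\ell<v(t_-,t_+)\le8\ell\big)\le C/\sqrt\ell .
$$
For $y\ge4$, sum over $\ell=2^iy/4$ with $i\ge0$. For $y<4$ the claim is trivial. ∎

### A.6 Proof of Proposition 4

**Width.** Since $n_f\ge n$, it suffices to treat one fold of size $n$, conditionally on its scores. Fix a class, with label $B$, and put $N=n+1$ and $\epsilon=(K\log K/n)^{1/3}\le1$.

*Step 1: reduction to a count.* Call the calibration and test observations the *sample*. Add $N$ further iid observations, sort all $2N$ by score with ties broken at random, and condition on the sorted list. The indicators $\iota_j$ of membership in the sample select a uniformly random half of the positions.

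Let $\mathcal T\subseteq\{0,\dots,2N\}$ be the cuts that separate no tied scores. For $\lambda\in(0,1)$, put
$$
\Phi_\lambda(t)=\sum_{j\le t}\iota_j(B_j-\lambda).
$$
Define $t_\pm$ as in Lemma 2, and let $N_\lambda$ count the sample points in $(t_-,t_+]$.

Relabeling one sample point changes $\Phi_\lambda$ by a function with oscillation at most one. Suppose the pair of that point, computed from the other $n$ points, satisfies $\underline p\le\lambda<\overline p$. By (I1), there is then a near-minimizer on each side of the point, so it lies in $(t_-,t_+]$. Exchangeability gives
$$
\mathbb E(\overline p-\underline p)\le\frac1N\int_0^1\mathbb EN_\lambda\,d\lambda. \tag{A.5}
$$

*Step 2: large counts.* Put
$$
b(\lambda)=\tfrac12\epsilon^2(\lambda+100/K),\qquad m_\lambda=4/b(\lambda).
$$
Then $m_\lambda\le0.08\,n\epsilon/\log K\le N/8$. Let $\widehat g$ be the isotonic fit to the sample. Let $D_\lambda$ count the sample points with $|\widehat g-\lambda|\le b$, where $b=b(\lambda)$.

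By (I1), the cut $t'$ corresponding to $\{\widehat g\le\lambda+b\}$ minimizes $\Phi_{\lambda+b}$. If $t_+>t'$ and $(t',t_+]$ contains $r$ sample points, then
$$
1\ge\Phi_\lambda(t_+)-\Phi_\lambda(t')=\Phi_{\lambda+b}(t_+)-\Phi_{\lambda+b}(t')+br\ge br .
$$
The same argument applies to $t_-$ at level $\lambda-b$. Hence $N_\lambda\le2/b+D_\lambda$, and therefore
$$
N_\lambda\le2D_\lambda+N_\lambda\mathbf 1\{N_\lambda\le m_\lambda\}. \tag{A.6}
$$
The function $b$ is $\frac12$-Lipschitz, so $|\widehat g-\lambda|\le b(\lambda)$ implies $|\widehat g-\lambda|\le2b(\widehat g)$. Each sample point thus contributes at most $4b(\widehat g)$ to $\int D_\lambda\,d\lambda$. By (I2),
$$
\frac1N\int_0^1\mathbb ED_\lambda\,d\lambda\le2\epsilon^2(\mathbb EB+100/K). \tag{A.7}
$$

*Step 3: small counts.* Let $v=\frac14\sum_{t_-<j\le t_+}(B_j-\lambda)^2$, where the sum runs over all positions in the interval. Summing (A.1) over the sample points in the interval, and using $|\Phi_\lambda(t_+)-\Phi_\lambda(t_-)|\le1$, gives
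$$
\lambda(1-\lambda)N_\lambda\le4v+1. \tag{A.8}
$$

Put $q=\lfloor2N/3\rfloor\ge N/3$. Any given pattern of indicators on a fixed set of $2N-q$ positions has probability at most
$$
\binom q{\lfloor q/2\rfloor}\Big/\binom{2N}N\le\frac{2^q}{\sqrt q}\cdot\frac{2\sqrt N}{4^N}\le4\cdot2^{-(2N-q)}.
$$
Events determined by these indicators are thus at most four times as likely as under independent fair coins. Under fair coins, the increment at position $j$ has variance $(B_j-\lambda)^2/4$.

Let $G$ be the event that $t_-\ge q$ or $t_+\le2N-q$. On $G$, both $t_\pm$ are near-minimizers of $\Phi_\lambda$ restricted to $\mathcal T\cap[q,2N]$, or both are near-minimizers of its restriction to $\mathcal T\cap[0,2N-q]$. The near-minimizers of each restriction are determined by $2N-q$ indicators. Lemma 2 therefore gives $\mathbb P(G,\,v>y)\le C/\sqrt y$. By (A.8),
$$
\mathbb P(G,\ N_\lambda>y)\le\frac{C}{\sqrt{\lambda(1-\lambda)y}},
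$$
the bound being trivial when $\lambda(1-\lambda)y<2$.

Outside $G$, the count $N_\lambda$ includes all sample points in $(q,2N-q]$. Their number is hypergeometric, with mean at least $N/3$ and variance at most $N/2$. By Chebyshev's inequality, it is at most $N/8$ with probability at most $C/N$. Combining the two cases,
$$
\mathbb E\big[N_\lambda\mathbf 1\{N_\lambda\le m_\lambda\}\big]\le C\sqrt{\frac{m_\lambda}{\lambda(1-\lambda)}}+C .
$$
The integral of this bound over $\lambda$ is at most
$$
\frac C\epsilon\int_0^1\frac{d\lambda}{\sqrt{\lambda(1-\lambda)(\lambda+1/K)}}+C\le\frac{C\log K}\epsilon. \tag{A.9}
$$

*Step 4: summation.* Combine (A.5), (A.6), (A.7), and (A.9), and sum over the classes, whose label means add to one. This gives
$$
\mathbb EW\le C\epsilon^2+\frac{CK\log K}{n\epsilon}\le C\epsilon^2 .
$$

**Log loss.** For one binary fold, the reduction to width appears in arXiv:2612.43267 and is an instance of the argument of Mourtada and Gaïffas (2022). It extends to merged and normalized forecasts as follows.

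Fix a class and let $\mathcal L$ be the binary log loss. Write $p^f_0=\underline p^f$ and $p^f_1=\overline p^f$. By the inequality of arithmetic and geometric means,
$$
\mathcal L(\widetilde p,B)=\frac1F\sum_f\mathcal L(p_B^f,B)+\log\big[\operatorname{GM}(1-\underline p^f)+\operatorname{GM}(\overline p^f)\big]\le\frac1F\sum_f\big[\mathcal L(p_B^f,B)+\overline p^f-\underline p^f\big].
$$
Given the scores of fold $f$, exchangeability identifies $\mathbb E\mathcal L(p_B^f,B)$ with the expected in-sample loss of the isotonic fit on $n_f+1$ points. By (I3), this is at most the expected loss of any fixed nondecreasing function. Subtracting the conditional entropy of $B$ given $X$ and summing over classes gives
$$
\mathbb E\sum_k\operatorname{kl}(\theta_k,\widetilde p_k)\le\mathcal E+\mathbb EW .
$$
Next, $\log y\le y-1$ and $(1-\theta_k)\log\frac{1-\theta_k}{1-\widetilde p_k}\ge\widetilde p_k-\theta_k$ imply
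$$
\operatorname{KL}(\theta\|p)\le\sum_k\Big[\theta_k\log\frac{\theta_k}{\widetilde p_k}+\widetilde p_k-\theta_k\Big]\le\sum_k\operatorname{kl}(\theta_k,\widetilde p_k).
$$
This proves the bound on $\mathbb E\,r^{\log}$.

**Regret.** Pinsker's inequality gives $|\widehat\mu_a-\mu_a|^2\le\Delta^2r^{\log}(x_a)/2$. By (A2) and Jensen's inequality,
$$
\mathbb E\max_a|\widehat\mu_a-\mu_a|\le\Delta\sqrt{\Lambda\,\mathbb E\,r^{\log}(X)/2}.
$$
Proposition 1 completes the proof. ∎

### A.7 Proof of Proposition 5

All instances have ample inventory, no future demand, no consolidation discount, and a lost-sales penalty $\rho>\Delta$. Parts (a) and (b) use Assouad's method (Tsybakov, 2009).

**Construction.** Put $M=\lfloor K/2\rfloor$ and pair class $i$ with class $i+M$ for $1\le i\le M$. Let $d\ge1$ satisfy $(4^d-1)/3\le M$, which implies $Md\le K\log K$. Choose disjoint sets $D_0,\dots,D_{d-1}\subseteq\mathbb Z_M$ with $|D_j|=4^j$. Put
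$$
w_j=\frac1{d4^j},\qquad m=\Big\lceil\Big(\frac n{\Lambda Md}\Big)^{1/3}\Big\rceil\le2\Big(\frac n{\Lambda Md}\Big)^{1/3}.
$$

The order has $\bar u$ units and one option, whose context $(r,l)$ is uniform on $\mathbb Z_M\times\{1,\dots,m\}$. Fix signs $\omega_{ijl}\in\{\pm1\}$. When $i-r\in D_j$ modulo $M$, set
$$
\theta_{i+M}=w_jq_{ijl},\qquad\theta_i=w_j(1-q_{ijl}),\qquad q_{ijl}=\frac13+\frac{2l-1+\omega_{ijl}}{6m}.
$$
All other classes have probability zero. The probabilities sum to one because $\sum_j4^jw_j=1$.

A calibration context has the same uniform law with probability $1/\Lambda$. Otherwise it is an extra context at which $Y=1$ surely. Thus (A2) holds.

The score of each class is its probability evaluated at $\omega=0$. For every choice of signs, $q_{ijl}\in[1/3,2/3]$ is nondecreasing in $l$. The ranges $[w_j/3,2w_j/3]$ are disjoint and lie in $(0,1)$. Each class probability is therefore a nondecreasing function of its score, so $\xi=\mathcal E=0$.

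Flipping $\omega_{ijl}$ affects calibration contexts of total probability $4^j/(\Lambda Mm)$. At each of them, the divergence between the outcome laws is at most $w_j(3m)^{-2}/(2/9)=w_j/(2m^2)$. The divergence between the sample laws is thus at most $n/(2\Lambda Mdm^3)\le1/2$. Their total variation distance is at most $1/2$.

**Part (a).** Take the largest admissible $d$, so that $d\ge c\log K$. Fix a context and a pair with $i-r\in D_j$. The two possible values of $\theta_{i+M}$ differ by $w_j/(3m)$. Under uniform random signs, the two-point bound shows that any estimate has mean absolute error at least $w_j/(12m)$. Summing over pairs gives
$$
\mathbb E\|p-\theta\|_1\ge\frac1{12m}\ge c\Big(\frac{\Lambda K\log K}n\Big)^{1/3},
$$
and some fixed choice of signs attains this bound.

Now take $c_{ak}=\kappa+\Delta\mathbf 1\{\theta_k>p_k\}$, so that $\mu_a-\widehat\mu_a=\Delta\|p-\theta\|_1/2$. Choose the shipping cost $\kappa$ to place $\rho$ midway between $\widehat\mu_a$ and $\mu_a$. When $p\ne\theta$, the minimizer of $\widehat J$ ships every unit and the true optimum ships none. The regret is $\bar u\Delta\|p-\theta\|_1/4$.

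**Part (b).** Take $d=1$, so that each context has one active pair. Let $c_{ak}=\kappa+\Delta(k-1)/(K-1)$. Choose $\kappa$, as a function of the context alone, so that the expected cost at $\omega=0$ equals $\rho$.

Then $\mu_a-\rho$ has the sign of the active $\omega_{ijl}$, and its magnitude is $\Delta M/(6m(K-1))\ge\Delta/(12m)$. Shipping $u$ units incurs regret $u|\mu_a-\rho|$ under one sign and $(\bar u-u)|\mu_a-\rho|$ under the other. The two-point bound gives average regret at least $\bar u\Delta/(48m)$, which proves the claim.

**Part (c).** Take a one-unit order and $\Delta=\Delta_{\rm obj}$. There are $A$ options whose costs are independently $0$ or $\Delta$ with equal probability. One further option has the certain cost $\Delta(1/2-t)$. The remaining decision is a lost sale.

The standard reverse Chernoff bound states that, for universal $c_1,C_1>0$ and $0\le t\le1/4$,
$$
\mathbb P\big(\operatorname{Bin}(N_1,\tfrac12)<N_1(\tfrac12-t)\big)\ge c_1e^{-C_1N_1t^2}.
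$$
Take $t=c\sqrt{\log A/N_1}$, with $c\le1/4$ small enough that the right side is at least $c_1A^{-1/2}$. A sample-average problem then returns the certain option with probability at most $(1-c_1A^{-1/2})^A\le e^{-c_1\sqrt A}$.

For large $A$, the probability that any of the $L\le A$ problems returns it is at most $1/2$. When none does, every candidate has regret at least $t\Delta$. ∎

## References

- Allen, S., Gavrilopoulos, G., Henzi, A., Kleger, G.-R., Ziegel, J. (2025). In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841.
- Brunk, H. D. (1965). Conditional expectation given a σ-lattice and applications. *Annals of Mathematical Statistics* 36.
- Hu, Y., Kallus, N., Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science* 68.
- Kleywegt, A. J., Shapiro, A., Homem-de-Mello, T. (2002). The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization* 12.
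- Kotłowski, W., Koolen, W. M., Malek, A. (2017). Random permutation online isotonic regression. *NeurIPS*.
- Liang, T., Rakhlin, A., Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- Mösching, A., Dümbgen, L. (2020). Monotone least squares and isotonic quantiles. *Electronic Journal of Statistics* 14.
- Mourtada, J., Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research* 23.
- Mulmuley, K., Vazirani, U. V., Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
- Nouretdinov, I., Volkhonskiy, D., Lim, P., Toccaceli, P., Gammerman, A. (2018). Inductive Venn–Abers predictive distribution. *COPA*.
- Robertson, T., Wright, F. T., Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.
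- Rossellini, R., Barber, R. F., Ren, Z., Soloff, J. A. (2026). An analysis of binary isotonic regression: Degrees of freedom and implications for calibration. arXiv:2607.27301.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Laan, L., Alaa, A. (2025). Generalized Venn and Venn–Abers calibration with applications in conformal prediction. *ICML*.
- Vovk, V., Petej, I., Fedorova, V. (2015). Large-scale probabilistic predictors with and without guarantees of validity. *NeurIPS*.
- *When does conformal recalibration improve proper scores? Exact MCB-DSC decomposition, break-even thresholds, score-guided conformalization, and cross-modality regimes.* Preprint, arXiv:2612.43267.
- Ye, T., Hijazi, A., Van Hentenryck, P. (2026). Conformal predictive distributions for contextual order fulfillment optimization. arXiv:2610.38046.
- Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Annals of Statistics* 30.
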